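# A Simpler Proof of the Work-Stealing Bound for Parallel Persistent Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Parallel Persistent Memory model of Blelloch, Gibbons, Gu, McGuffey, and Shun. In it, $P$ processors share a memory that survives faults, and a faulting processor loses its local state and either restarts or dies. Their main theorem covers multithreaded computations made of atomically idempotent capsules, with work $W$, depth $D$, and maximum capsule work $C$. It assumes independent faults of probability at most $f\le 1/(2C)$ per step, detectable deaths, and an operating system with constant-length quanta and a yield-to-all instruction. With $P_A$ processors available on average, it bounds the expected time by $O\big(W/P_A+(DP/P_A)\lceil\log_{1/(Cf)}W\rceil\big)$.

We give a short, self-contained proof of this bound, using a different work-stealing scheduler. The scheduler has eighteen lines and needs no deques, version tags, or helping of unfinished steals. Its analysis uses no potential function and no earlier scheduling theorem. It does use more memory than the original, a resource that the theorem does not bound.

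## 1 Introduction

This paper gives a short proof of the main result on the *Parallel Persistent Memory (Parallel-PM)* model of Blelloch et al. [3]. The model describes a machine whose main memory is non-volatile but whose caches and registers are not. Programs are cut into *capsules*, pieces of code that can safely be rerun. After a *soft fault* a processor reruns its current capsule. After a *hard fault* it is gone, and another processor has to take over.

The main theorem [3, Theorem 6.2] says that work stealing remains efficient on such a machine. Suppose the capsules are atomically idempotent, faults are independent with probability at most $f\le1/(2C)$ per step, and hard faults can be detected. Then, in the multiprogrammed setting of Arora, Blumofe, and Plaxton (ABP) [1], a computation with work $W$, depth $D$, and maximum capsule work $C$ can be run in expected time

$$O\left(\frac{W}{P_A}+D\left(\frac{P}{P_A}\right)\left\lceil\log_{1/(Cf)}W\right\rceil\right),$$

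where at most $P$ processors are available, and $P_A$ on average.

The original proof makes the ABP deque fault tolerant. Its entries have four states and a version tag, and thieves help one another finish steals. Twelve lemmas establish correctness, with particular care for a processor that dies inside a deque operation. The time bound is then obtained by adapting the potential-function analysis of ABP.

We replace both halves of that proof, using three observations.

1. *Ownership fits in one word.* We store the computation as a tree of capsules, each with an owner field. Taking local work, stealing, and recovering from a hard fault are all the same update of this field.
2. *A steal cannot be left half done.* Each process has one public pointer into the tree, its cursor. A thief points its cursor at a node before it competes for that node. If it wins and then dies, the node can already be found.
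3. *Cursors measure progress.* Every capsule waiting to be completed lies at or below a cursor, which thieves push down toward it. We can therefore count progress directly along each path of the tree.

We prove the theorem for our scheduler, and do not re-verify the code of [3]. Our scheduler does not recycle tree nodes. It occupies $O(W+P)$ blocks of persistent memory in expectation, whereas [3] reports $O(PD)$ space for its deques. We make no attempt to optimize constants.

**Related Work.** From Blelloch et al. [3] we take the model and three techniques: installing one's identifier conditionally and reading it back, resuming the capsule of a dead process, and bounding the largest number of reruns by a union bound. From ABP [1] we take the enabling tree, the grouping of steal attempts ("throws") into phases, and the use of yields. Ben-David et al. [2] make general concurrent programs tolerate restarts with constant overhead, which does not by itself recover the work of a dead process.

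Path-by-path analysis of randomized load balancing goes back to Karp and Zhang [8] and to Blumofe and Leiserson [4]. The simplest version we know is by Gu, Napier, and Sun [7], and we use their union bound over $2^D$ paths. Their analysis assumes a correct deque and has no faults.

The closest design is the Cobra scheduler of Costanza et al. [5], which keeps an explicit fork-join tree and claims nodes by compare-and-swap in order to survive memory errors. Its thieves search a list of the victim's nodes, and its evaluation is experimental. Wool [6] also synchronizes on tasks instead of deque indices. Pietracaprina et al. [9] search a tree in parallel, without faults, using a constant number of pointers per processor. Our contribution is the cursor protocol, whose one invariant serves both for recovery and for the time bound.

## 2 The Persistent Memory Model

We use the setting of [3], and spell out the conventions that its proof uses or inherits from ABP.

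**Processes and Capsules.** There are $P$ processes. Each has a private ephemeral memory, and all share a large, sequentially consistent persistent memory. The *compare-and-modify* instruction $\mathrm{CAM}(a,o,n)$ atomically sets the word $a$ to $n$ if it equals $o$, and returns nothing. A *step* is a persistent read or write, a CAM, a liveness query, or a yield. Other instructions cost nothing.

Each process has a persistent restart pointer to a *closure*, which holds the code address and arguments of its current capsule. Writing this pointer *installs* a new capsule.

**Faults.** A fault erases the ephemeral state of a process. After a soft fault, the process restarts its installed capsule, at a cost of $O(1)$ steps. After a hard fault it is *dead* and takes no more steps. A liveness query reports correctly whether a given process is dead. At least one process never dies.

Faults of either kind are independent and have probability at most $f$ between consecutive steps of a process. Formally, every step is followed by an independent coin that is *bad* with probability $f$. A process can fault only between a bad coin and its next step. An adversary decides whether it does, and whether the fault is soft or hard.

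**Multiprogramming.** Execution proceeds in *rounds*. In each round the adversary picks a nonempty set of live processes and interleaves their steps. Each chosen process gets a *quantum* of between $K$ and $O(K)$ steps, cut short only by death, where $K$ is a sufficiently large constant. The adversary sees the whole past, but not future random choices.

The adversary must respect the *yield-to-all* rule. If a process yields in round $i$ and runs in a round $j>i$, then every process that is alive after round $j$ has a quantum in one of the rounds $i,\dots,j$.

If the processes take $S$ steps in all before the computation ends, the total time is $T_f=S/P_A$. Since $P_A$ can itself depend on the random choices, an expected time bound of the form $X/P_A$ means $\mathbb E[P_AT_f]=\mathbb E[S]\le X$. This is the quantity that the ABP analysis bounds.

**Multithreaded Computations.** A computation is a DAG of capsules with one root and out-degree at most two. A capsule $x$ has *work* $w(x)\ge1$, which is fixed by the time $x$ is enabled and bounds the number of steps in one run of $x$. The works sum to at most $W$, they sum to at most $D$ along any path, and none exceeds $C$. We take $W\ge2$ and $0<f\le1/(2C)$, and write

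$$\lambda=\left\lceil\log_{1/(Cf)}W\right\rceil\ge 1 .$$

The capsules are *atomically idempotent*: any number of runs cut off by faults, followed by one complete run, act like a single atomic run. For example, a race-free capsule qualifies if it initializes its ephemeral state and never overwrites its inputs, because all its runs read the same values. As in [3], a capsule behaves the same whichever process runs it.

## 3 Work Stealing

In this section we describe the scheduler, state its correctness properties, and bound its running time.

### 3.1 The Scheduler Interface

A user capsule ends by handing the scheduler the closures of its successors. There are two at a fork, one if the thread simply continues, and none if the thread ends.

Joins do not involve the scheduler. As in [3], the last thread to arrive continues and the other ends. To decide which is last, each thread tries to CAM its own name into an initially empty cell, and then reads the cell.

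Every capsule but the root is thus enabled by exactly one capsule, its *parent*. This defines a binary tree, whose shape may depend on the execution. Its downward paths are paths of the DAG. So the tree has at most $W$ nodes, and each downward path has work at most $D$ and hence at most $D$ nodes.

### 3.2 The Capsule Tree

The scheduler stores this tree in persistent memory. A node $x$ holds its closure `x.code`, a pointer `x.parent`, and two mutable words.

- `x.kids` is initially unset, and $x$ is then *ready*. The write that points it to a pair of children *commits* $x$, which is *done* from then on.
- `x.owner` is initially `free`. Later it holds a process identifier or the value `closed`. A successful CAM on this word *claims* $x$.

Missing children, and the parent of the root, are represented by a sentinel `nil`. The sentinel is done and closed, and is both of its own children. Each process $p$ also has a *cursor* `top[p]` that points to a node. Every mutable word has a block to itself.

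Initially process 1 owns the root, has its cursor there, and has `Work(root)` installed. The other processes have their cursors at `nil` and have `Steal` installed. Figure 1 gives the code.

```
Work(x):
 1  if x is ready then
 2      run x.code, and build nodes l, r for its successors (nil if absent)
 3      x.kids := (l, r)
 4  for y := the left child of x, then the right child of x, do
 5      CAM(y.owner, free, p)
 6      if y.owner = p then goto Work(y)
 7  x.owner := closed
 8  if x.parent.owner = p then goto Work(x.parent) else goto Steal

Steal:
 9  yield;  v := a uniformly random process;  x := top[v];  o := x.owner
10  if (o = free or o is a dead process) and x is ready then goto Claim(x, o)
11  if x is done then
12      (l, r) := x.kids;  o := r.owner
13      if o = free then goto Claim(r, free)
14      CAM(top[v], x, if o = v then r else l)
15  goto Steal

Claim(x, o):
16  top[p] := x
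17  CAM(x.owner, o, p)
18  if x.owner = p then goto Work(x) else goto Steal
```

*Figure 1: The scheduler, as run by process $p$. Each `goto` installs a capsule, so a soft fault returns to the top of the current procedure with the same arguments. The tests on line 10 are made from left to right.*

To perform a `goto`, a process fills the unused one of two private closure slots and then writes its restart pointer. Line 2 takes new nodes from a private pool, advancing a persistent allocation pointer before it uses them. Nodes built by a run that faults before line 3 never enter the tree. Both mechanisms take $O(1)$ steps.

### 3.3 Algorithm Overview and Rationale

`Work` is a depth-first search that enters only the nodes it manages to claim, and closes them on the way back. The nodes that a process owns are exactly its search stack. Their free children are the jobs that an ordinary scheduler would keep in a deque.

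A thief inspects the node under the cursor of a random *victim* $v$. If that node is ready and has no live owner, the thief tries to claim it. If the node is done and its right child is free, the thief tries to claim the child. If the node is done and its right child is not free, the thief moves the cursor down one level, to the side where $v$ may still have work.

The *holder* of a ready node $y$ is its owner, or the owner of its parent if $y$ is free. The *cursor of $y$* is the cursor of its holder. The holder may be dead. The following theorem says that no work is duplicated and none is hidden from the thieves.

**Theorem 3.1.** *Given correct liveness queries, the scheduler has the following properties under every interleaving and every pattern of soft and hard faults.*

*(a) A node is claimed or run only while it is ready, and is run only by its owner. Its runs do not overlap, and a run can end only in a fault or in the node's unique commit.*

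*(b) Every ready node $y$ has a holder, and the cursor of $y$ is at $y$ or at an ancestor of $y$. It moves only downward, even when the holder changes. When $y$ is committed, its children inherit its holder.*

The proof is in Appendix A. By part (a) and atomic idempotence, every committed capsule takes effect exactly once. It remains to show that all capsules are committed, and quickly.

### 3.4 Time Bounds

An *attempt* is a run of `Steal` together with the `Claim` it may lead to. A step *serves* a node $x$ if it claims $x$, or if it is taken by the owner of $x$ while $x$ is ready. There is an integer constant $c$ such that, as long as a process does not fault:

1. an attempt takes at most $c$ steps;
2. if the process claims a ready node $x$, or starts or restarts as its owner, it commits $x$ within $c\,w(x)$ steps, counting the claim;
3. from any state, within $c$ steps the process yields, serves a node, or closes a node that was not yet closed.

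Property 1 is immediate. For property 2, the owner is either in `Work(x)` or in the capsule where it claimed $x$, which leads to `Work(x)` even after a restart (Lemma A.2). For property 3, `Steal` and `Claim` lead to a yield or a serving step. `Work(x)` serves a node or closes $x$, unless $x$ is already closed, in which case it leads to `Steal` or to a parent that is not yet closed. We take $K\ge2c$.

We first bound the cost of reruns. A *try* of $x$ is a maximal sequence of steps by one process that serve $x$ and have no fault between them. Let $L$ be the largest number of tries of any node.

**Lemma 3.1.** *The expected number of serving steps is $O(W)$, and $\mathbb E[L]=O(\lambda)$.*

*Proof.* A try of $x$ has at most $c\,w(x)\le cC$ steps, and another try follows only if one of its coins is bad. Given the past, this has probability at most

$$q=1-(1-f)^{cC}\le 1-(1-Cf)^c\le\min\{\,cCf,\ 1-2^{-c}\,\}.$$

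So, given the history up to its creation, a node has more than $k$ tries with probability at most $q^k$. Its expected number of tries is at most $2^c$, and the expected number of serving steps over all nodes is at most $c2^cW$.

Choose a constant $m$ with $(1-2^{-c})^{m-1}\le1/c$, so that $q^m\le Cf$. A union bound over the at most $W$ nodes, taken in order of creation, gives

$$\Pr[L>m(\lambda+j)]\le W(Cf)^{\lambda+j}\le2^{-j}$$

for every integer $j\ge0$. Hence $\mathbb E[L]=O(\lambda)$. ∎

Next we measure progress along one path. The tree is not known in advance, so we name a path by its turns. A *route* is a string $\sigma\in\{\text{left},\text{right}\}^D$. Following $\sigma$ from the root through done nodes leads either to `nil`, in which case $\sigma$ is *finished*, or to a ready node, the *front* of $\sigma$. The computation ends when all $2^D$ routes are finished.

We say that $\sigma$ *advances* at each of the following events.

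- A step serves its front. This happens at most $cDL$ times, since the nodes on $\sigma$ have total work at most $D$.
- The owner of its front dies. This happens at most $DL$ times, since every such owner has begun a try.
- The right child of a node on $\sigma$ is claimed for the first time. This happens at most $D$ times.
- The cursor of its front moves. By Theorem 3.1(b), this happens at most $D$ times.

Every route therefore advances at most $(c+3)DL$ times.

**Lemma 3.2.** *Let $I$ be an interval of the execution, at the start of which $\sigma$ has front $y$ with holder $v$. Suppose that $v$ takes a step in $I$ or is dead at its end, and that $I$ contains an entire fault-free attempt with victim $v$. Then $\sigma$ advances in $I$.*

*Proof.* Suppose not. Then throughout $I$ the node $y$ is ready, and its owner field, its holder $v$, and the node $u=\mathtt{top}[v]$ do not change. By Theorem 3.1(b), $u$ is either $y$ or a done node on $\sigma$.

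Suppose $u=y$. If $v$ owns $y$, then $v$ neither takes a step nor dies in $I$, so it was dead from the start. Thus $y$ is free or has a dead owner. The attempt passes the test on line 10 and claims $y$, which is an advance.

Suppose $u$ is done, so that the attempt reaches line 12. If it finds the right child free, that child receives its first claim within $I$, on the attempt's line 17 at the latest. Otherwise the CAM on line 14 succeeds and moves the cursor. Both are advances. ∎

A *throw* is the first attempt begun in a quantum, provided that its yield is among the first $c$ steps of the quantum. Since $K\ge2c$, a throw whose first $c$ coins are good finishes within its quantum. We count throws and quanta through the round in which the computation ends.

**Lemma 3.3.** *The expected number of throws is $O(PD\lambda)$.*

*Proof.* Group the rounds into consecutive *phases*, ending a phase with the first round that brings its number of throws above $P$. A round has at most $P$ throws, so a phase has at most $2P$. In a completed phase, some process throws in two different rounds. By the yield-to-all rule, every process then takes a step in the phase or is dead at its end. Let $Z$ be the number of phases completed before the computation ends. There are at most $2P(Z+1)$ throws, so it suffices to show that $\mathbb E[Z]=O(D\lambda)$.

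Number the throws in the order in which they begin. Different throws lie in different quanta, so we may draw the victim and the first $c$ coins of each throw in advance, independently. The history before a phase depends only on the draws of earlier throws.

Fix a route $\sigma$. At the start of a phase, let $v$ be the holder of its front. Call the phase *lucky* if one of the next $P$ draws has victim $v$ and $c$ good coins. Also call it lucky if $\sigma$ is already finished or the phase never starts. Whatever happened earlier, a phase is lucky with probability at least

$$1-(1-2^{-c}/P)^P\ \ge\ \beta:=1-e^{-2^{-c}}.$$

Let $H_\sigma$ be the number of lucky phases among the first $n$. Then $\mathbb E[2^{-H_\sigma}]\le(1-\beta/2)^n\le2^{-\beta n/2}$, and Markov's inequality gives

$$\Pr[H_\sigma\le\beta n/4]\le2^{-\beta n/4}.$$

If $Z\ge n$, some route $\sigma$ is unfinished after $n$ completed phases. By Lemma 3.2 it advanced in each of its lucky phases, so $H_\sigma\le(c+3)DL$. A union bound over the routes gives

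$$\Pr[Z\ge n]\ \le\ \Pr\big[(c+3)DL>\beta n/4\big]+\min\{1,\ 2^{D-\beta n/4}\}.$$

This step needs no independence between $L$ and the $H_\sigma$. Summing over $n\ge1$ and applying Lemma 3.1, we get $\mathbb E[Z]=O(D\,\mathbb E[L]+D)=O(D\lambda)$. ∎

Charging quanta to the events that we have counted gives the main theorem.

**Theorem 3.2.** *In the model of Section 2, let a multithreaded computation with atomically idempotent capsules have work $W$, depth $D$, and maximum capsule work $C$. Let the probability of a soft or hard fault be at most $f\le1/(2C)$ per step. Then the scheduler of Figure 1 executes the computation correctly, and $\mathbb E[P_AT_f]=O(W+PD\lambda)$. That is, its expected total time is*

$$O\left(\frac{W}{P_A}+D\left(\frac{P}{P_A}\right)\left\lceil\log_{1/(Cf)}W\right\rceil\right).$$

*Proof.* Let $N$ be the number of quanta, and let $N'$ be the number whose first $c$ coins are good. Given the history before its first step, a quantum has this property with probability at least $2^{-c}$. Summing over the quanta in the order in which they begin gives $\mathbb E[N]\le2^c\,\mathbb E[N']$.

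By property 3, each quantum counted by $N'$ contains a throw, a serving step, or the closing of one of the at most $W$ nodes. Lemmas 3.1 and 3.3 thus give $\mathbb E[N']=O(W+PD\lambda)$. A quantum has $O(1)$ steps, so $\mathbb E[S]=O(W+PD\lambda)$. In particular the computation ends with probability 1, and it is correct by Theorem 3.1(a). ∎

Rounds and yields matter only for speed. Suppose instead that delays are arbitrary, but every surviving process keeps taking steps. Lemmas 3.1 and 3.2 still apply, so almost surely there are only finitely many serving steps and advances. A survivor then almost surely makes infinitely many fault-free attempts on every victim. By Lemma 3.2, no route can remain unfinished.

## 4 Conclusion

We have proved the work-stealing bound of Blelloch et al., under their assumptions on capsules, faults, and multiprogramming, directly from the code of a small scheduler. One owner word per capsule makes each capsule take effect once. One cursor per process keeps unfinished work within reach of the thieves and also measures their progress. We leave open whether tree nodes can be recycled without lengthening the proof.

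## A Proof of the Correctness of the Scheduler

Each lemma below is proved by induction on the steps of an arbitrary execution, including steps repeated after faults. We regard the root as having just been claimed by process 1. The first lemma concerns a single owner field.

**Lemma A.1.** *An owner field goes from `free` through a sequence of distinct processes, each dead before the next one claims the node, and then possibly to `closed`. A node is run, committed, and closed only by its current owner. It is claimed only while it is ready.*

*Proof.* Every CAM on an owner field expects `free` or a dead process. So a claim never displaces a live owner or the value `closed`. A process in `Work(x)` has owned $x$ and is alive. Hence it either still owns $x$ or has closed $x$ itself, and in the latter case $x$ is done and lines 2–3 are skipped. This proves the first two assertions.

A CAM that expects `free` succeeds only if $x$ has never been owned, so $x$ is ready. A CAM that expects a dead process $o$ comes from lines 9–10. There the thief saw that $o$ owned $x$, then that $o$ was dead, and then that $x$ was ready. If the CAM succeeds, $o$ has owned $x$ all along, so nobody has committed $x$ since the last of these tests. ∎

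The second lemma says that restarts do not disturb the depth-first search. We say that $p$ *passes* a child when its test on line 6 fails. Because of line 5, the child's owner is then neither `free` nor $p$.

**Lemma A.2.** *The nodes owned by a process $p$ form a downward path, its* stack*. The stack ends at $x$ when $p$ installs `Work(x)`, and is empty when $p$ installs `Steal` or `Claim`. Between two installations $p$ changes its stack at most once, and after claiming a node $y$ it next installs `Work(y)`.*

*Proof.* In `Claim(x, o)`, the only possible change is a claim of $x$. By Lemma A.1, line 18 then succeeds in this run and in any rerun. Without a claim, the stack stays empty and $p$ goes to `Steal`.

In `Work(x)`, a child that is passed once is passed in every rerun, since it never becomes free again. So if $p$ claims a child $y$, any rerun reaches $y$ without another claim, and line 6 leads to `Work(y)`. If $p$ passes both children, it closes $x$, and reruns change nothing further. Line 8 then leads to the parent exactly when the stack is still nonempty.

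Finally, by Lemma A.1 another process can take a node from the stack only if $p$ is dead and the node is ready. A ready node has no children, so it is the last node of the path. ∎

A node is closed only after it is done and both of its children have been passed. So a ready node is not closed, and the parent of a free node is owned by a process. Every ready node $y$ therefore has a holder $v$. The *trail* of $y$ is the tree path from the first node of $v$'s stack to $y$. All its nodes are owned by $v$, except that $y$ may be free. The third lemma is the central invariant.

**Lemma A.3.** *The cursor of a ready node lies on its trail, and moves only downward.*

*Proof.* Initially the cursor of the root is at the root. We check each line that writes to the tree or to a cursor.

*Line 3.* The new children have the holder that $x$ had, and their trails extend the trail of $x$.

*Line 5.* A process that claims $y$ here already held $y$. No holder or trail changes.

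*Line 7.* Neither child of $x$ is free or owned by $p$, so $x$ is on no trail.

*Line 16.* By Lemma A.2, either $p$ holds nothing, or this is a rerun and its stack consists of the ready node $x$. In the second case the cursor is already at $x$.

*Line 17.* If the claim succeeds, $x$ is ready, and so has been ready since line 16. Line 14 moves a cursor only from a done node, so `top[p]` is still $x$. The new trail of $x$ is $x$ alone, and its cursor has not moved up. No other trail changes, because $x$ has no children.

*Line 14.* Suppose a thief moves `top[v]` from a done node $u$ while $v$ holds $y$. Then $u$ is on the trail of $y$ and differs from $y$. Let $z$ be the next node of the trail. We show that the thief chose $z$.

By Lemma A.1, $v$ has owned $u$ since before the children of $u$ existed. By Lemma A.2, a claim on line 17 needs an empty stack. So $v$ can have claimed these children only on line 5, from `free`. The owner of $z$ is now `free` or $v$, and hence has never been anything else.

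- If $z$ is the right child, the value $o\ne\mathtt{free}$ that the thief read on line 12 was $v$. The thief chose the right child.
- If $z$ is the left child, then $v$ has never passed $z$, and so has never tried to claim the right child. Thus $o\ne v$, and the thief chose the left child. ∎

The three lemmas give the theorem.

*Proof of Theorem 3.1.* By Lemma A.1, only ready nodes are claimed, only the owner runs or commits a node, and each owner is dead before the next one starts. So runs do not overlap. A run that does not fault ends on line 3, after which line 1 prevents any further run. This proves (a). We saw above that holders exist, and the children of a node start out free under the owner that committed it. The rest of (b) is Lemma A.3. ∎
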